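# A reduced-space global optimization algorithm with finite convergence for nondegenerate stochastic nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Cao and Zavala gave a branch and bound scheme for two-stage stochastic nonlinear programs that branches only on first-stage variables and solves scenarios separately. They proved that it converges in the limit when the recourse function is Lipschitz near a solution. We modify the bounding step so that the scenarios must agree on the first and second moments of the first-stage decision. The new bound still decomposes, and convergence in the limit is retained. Under a nondegeneracy condition, which allows discontinuous recourse functions, the scheme stops after finitely many nodes with an exact solution and zero gap. For twice continuously differentiable data with compact feasible sets, the condition follows from uniqueness of the optimal recourse and the strong second-order condition. For semialgebraic and other tame data, it holds for generic first-stage costs whenever non-anticipativity multipliers exist. It holds for feasible tame programs with no regularity assumption if the scenarios are also shifted generically. On nondegenerate problems satisfying the Lipschitz assumption, an inexact variant reaches tolerance $\epsilon$ with a bounded number of nodes and $O(\log(1/\epsilon))$ scenario solves. On such problems the original bound can require $\Omega(\epsilon^{-n/2})$ nodes, where $n$ is the first-stage dimension.

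**Keywords** Stochastic NLP · Global optimization · Decomposition · Finite convergence

## 1 Introduction

We consider the global solution of nonconvex two-stage stochastic programs by branch and bound (BB) on the first-stage variables. Our starting point is the scheme of Cao and Zavala [2], which obtains lower bounds by dropping the non-anticipativity constraints. Their Theorem 1 states that the lower and upper bounds tend to the optimal value if the recourse function is Lipschitz near a solution. It gives no rate, and the tree can grow without bound as the tolerance decreases. Finite exact termination of decomposition methods is known under discreteness assumptions, such as bounded integer first-stage variables [14] or linear models with pure integer recourse [1].

One class of methods strengthens the lower bound with linear Lagrange multipliers [3,10], or with Lagrangian and Benders cuts [13]. Robertson, Cheng and Scott [16] analyzed the convergence orders of these bounds. They obtain first order for Lipschitz recourse functions, and second order for optimal Lagrangian bounds when the recourse functions are twice continuously differentiable. Low orders cause nodes to cluster around solutions [20]. Even second order does not give finite termination (see Sect. 5.1). MUSE-BB [11] improves the order in nonsmooth cases by also branching on second-stage variables. Exclusion regions [18] remove neighborhoods of local solutions, using derivative enclosures for the undecomposed problem.

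Another class uses nonlinear multipliers. Cifuentes, Dey and Xu [4] close the duality gap for binary linking variables by dualizing equalities between monomials. Zhang and Jiang [21] allow arbitrary functions as multipliers and prove asymptotic convergence under complete continuous recourse. Matching the moments of shared variables also underlies sparse polynomial optimization [12]. Nie et al. [15] characterize tightness of that hierarchy through polynomial multipliers, and note that these need not exist.

We use the degree-two case of this known device. Our contribution is to prove that, combined with first-stage branching, degree two gives *finite and exact* convergence for large classes of problems with continuous variables. Theorem 1 retains the conclusion of [2, Theorem 1] and adds finite termination for:

- smooth programs whose solutions have unique optimal recourse and satisfy the strong second-order condition;
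- smooth programs with almost any linear cost, provided the solution is a KKT point;
- tame programs with generic first-stage cost, provided non-anticipativity multipliers exist;
- feasible tame programs with generic first-stage cost and generic scenario shifts, or generic right-hand sides when the stages are linked linearly.

Tame programs include nonsmooth and bounded mixed-integer models built from the usual elementary functions. None of the four cases requires a continuous recourse function or relatively complete recourse. We also prove a converse on the need for multipliers, and show by example that some degenerate instances must be excluded.

Section 2 defines the bounding problems and Sect. 3 proves convergence. Section 4 bounds the size of the tree and the number of scenario solves. Section 5 gives examples and Sect. 6 concludes.

## 2 Basic nomenclature and setting

Let $X_0\subset\mathbb R^n$ be a compact box with nonempty interior and let $S\ge2$. The stochastic program is

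$$z=\min_{x\in X_0}Q(x),\qquad Q(x)=\sum_{s=1}^S Q_s(x),\tag{2.1}$$

where

$$Q_s(x)=\min_{y_s}\{f_s(x,y_s): g_{s,j}(x,y_s)\le0,\ j=1,\dots,m_s\}\tag{2.2}$$

and $Q_s(x)=+\infty$ if (2.2) is infeasible. Equalities are written as pairs of inequalities, and bounded integer variables are described by polynomial equalities. First-stage costs and constraints may be placed in scenario 1.

The *extensive form* minimizes $\sum_s f_s$ jointly over $w=(x,y_1,\dots,y_S)$. A *solution* is a global minimizer. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $\delta(X)$ for the Euclidean diameter of $X$.

**Assumption 1** Each $Q_s:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $z<\infty$.

These are the properties that [2] draws from its Assumptions 1 and 2. A function given only on $X_0$ is extended by $+\infty$. Assumption 1 is in force throughout.

**Definition 1** The program is **smooth** if all $f_s$ and $g_{s,j}$ are $C^2$ and the sets $W_s=\{(x,y_s):x\in X_0,\ g_{s,j}(x,y_s)\le0\ \forall j\}$ are compact. It is **tame** if all $Q_s$ are definable in one o-minimal structure on the real field.

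A smooth program can have discontinuous $Q_s$. A program is tame if its data are built from arithmetic operations, roots, $\exp$, $\log$, absolute values, maxima, and trigonometric functions on bounded intervals. We use the following standard facts [7].

- (T1) Sets and maps described by first-order formulas in definable objects are definable.
- (T2) A definable family of nonempty sets has a definable selection.
- (T3) A definable map on $E\subset\mathbb R^k$ is $C^2$ on an open definable set $E'\subset E$ such that $E\setminus E'$ is Lebesgue null.
- (T4) A definable set is measurable, and it either has an interior point or has null closure.

A property holds for **generic** parameters if it holds outside a closed null set.

### 2.1 Lower bounding problem

Let $m(x)\in\mathbb R^N$, with $N=n(n+3)/2$, list the monomials of degrees one and two. Given a box $X\subset X_0$, let each scenario choose a probability measure $\pi_s$ on $X$, and set

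$$\beta(X)=\min\Big\{\sum_s\int Q_s\,d\pi_s:\ \int m\,d\pi_s=\int m\,d\pi_1,\ s=2,\dots,S\Big\}.\tag{2.3}$$

The minimum, possibly $+\infty$, is attained by weak compactness and lower semicontinuity. Dropping the constraints gives the bound $\beta^0(X)=\sum_s\min_XQ_s$ of [2]. Matching only the means gives the classical Lagrangian bound $\beta^1(X)$. Since a common Dirac measure is feasible,

$$\beta^0(X)\le\beta^1(X)\le\beta(X)\le\min_XQ.$$

For $\theta=(\theta_2,\dots,\theta_S)$ with $\theta_s\in\mathbb R^N$, put $\theta_1=-\sum_{s\ge2}\theta_s$ and

$$D_X(\theta)=\sum_s\min_{x_s\in X}\{Q_s(x_s)+\theta_s\cdot m(x_s)\}.\tag{2.4}$$

Evaluating $D_X$ requires $S$ independent scenario solves. They differ from those of [2] only by a quadratic term in the objective.

**Lemma 1** *We have $\beta(X)=\sup_\theta D_X(\theta)$. The supremum is attained if $Q$ is finite on a nonempty open subset of $X$.*

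*Proof* If some $Q_s$ is identically $+\infty$ on $X$, both sides are $+\infty$. Otherwise let

$$G_s(v)=\min\Big\{\int Q_s\,d\pi:\int m\,d\pi=v\Big\}.$$

This function is proper, convex and lower semicontinuous. Its conjugate $G_s^*(-\theta_s)=-\min_X(Q_s+\theta_s\cdot m)$ is finite everywhere.

By [17, Theorem 16.4], the conjugate of $\sum_sG_s$ is the closure of the infimal convolution of the $G_s^*$. The infimum in this convolution is attained if the relative interiors of the domains of the $G_s$ intersect. The convolution is convex and nowhere $+\infty$, so the closure is redundant. Evaluation at zero gives the identity.

If $Q$ is finite on a nonempty open set $U\subset X$, every domain contains the convex hull of $m(U)$. This hull has nonempty interior, because no nonconstant polynomial is constant on $U$. □

### 2.2 Upper bounding problem

Take any optimal measures in (2.3), and let $\hat x=\int x\,d\pi_1\in X$ be their common mean. The upper bound is $\alpha(X)=Q(\hat x)$, which may be infinite. It requires $S$ further scenario solves.

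As in [2], the convergence analysis assumes that the bounding problems are solved exactly. Section 4.2 replaces (2.3) by finitely many evaluations of (2.4).

## 3 Convergence of the branch and bound scheme

**Algorithm 1**

1. **Initialization.** Choose $\epsilon\ge0$. Set $k=0$, $\mathcal X=\{X_0\}$ and $\alpha_0=\alpha(X_0)$.
2. **Pruning.** Delete all $X\in\mathcal X$ with $\beta(X)\ge\alpha_k$. Let $\beta_k$ be the least lower bound in $\mathcal X$, or $\alpha_k$ if $\mathcal X$ is empty. Stop if $\alpha_k\le\beta_k+\epsilon$.
3. **Node selection.** Increase $k$ by one. Select a box of least lower bound if $k$ is odd, and a box of largest diameter if $k$ is even.
4. **Branching.** Cut this box by a coordinate hyperplane, and replace it in $\mathcal X$ by the two closed boxes $X',X''$.
5. **Bounding.** Compute the bounds on $X'$ and $X''$. Set $\alpha_k=\min\{\alpha_{k-1},\alpha(X'),\alpha(X'')\}$ and return to Step 2.

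A box containing a solution can be deleted only when $\alpha_k=z$. Hence $\beta_k\le z\le\alpha_k$ at all times. If the algorithm stops with $\epsilon=0$, then $\alpha_k=\beta_k=z$ and the best candidate is an exact solution.

**Definition 2** The subdivision is **exhaustive** if the diameters tend to zero along every infinite nested sequence of generated boxes.

Bisection of a longest edge is an example.

**Lemma 2** *If the subdivision is exhaustive and the algorithm does not stop, the largest diameter in $\mathcal X$ tends to zero.*

*Proof* Fix $h>0$. The generated boxes of diameter greater than $h$ form a binary tree with no infinite branch, which is finite by König's lemma. Each even iteration removes one of them as long as any is listed. Once none is listed, none can reappear. □

**Lemma 3** *If $X^i\subset X_0$ are boxes with $\delta(X^i)\to0$, then $\liminf_i\beta^0(X^i)\ge z$. Moreover, for each $r>0$ there is $h>0$ such that every box with $\delta(X)\le h$ and $\beta^0(X)\le z$ lies in $B(x^*,r)$ for some solution $x^*$.*

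*Proof* Every subsequence of $(X^i)$ has a further subsequence that converges to a point $\bar x\in X_0$. Along it, lower semicontinuity gives $\liminf\beta^0(X^i)\ge Q(\bar x)\ge z$. This proves the first claim.

If also $\beta^0(X^i)\le z$ for all $i$, then $\bar x$ is a solution and the boxes of the subsequence eventually lie in $B(\bar x,r)$. The second claim follows by contradiction. □

We now introduce the property responsible for finite convergence.

**Definition 3** A solution $x^*$ is **nondegenerate** if there are $\gamma,r>0$ and polynomials $p_s$ of degree at most two such that, for all $x\in X_0\cap B(x^*,r)$,

$$p_s(x)\le Q_s(x)\quad\text{for all }s,\qquad \sum_sp_s(x)\ge z+\gamma|x-x^*|^2.\tag{3.1}$$

It suffices to verify (3.1) with $C^2$ functions in place of polynomials. Indeed, replace each function by its second-order Taylor polynomial at $x^*$ minus $\frac{\gamma}{4S}|x-x^*|^2$. Then (3.1) holds with $\gamma/2$ on a smaller ball.

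**Lemma 4** *Suppose that (3.1) holds. If $X\subset X_0\cap B(x^*,r)$ and $\beta(X)\le z$, then $\hat x=x^*$ and $\beta(X)=\alpha(X)=z$.*

*Proof* For optimal measures, the moment constraints give $\int p_s\,d\pi_s=\int p_s\,d\pi_1$. Therefore

$$z\ge\beta(X)\ge\int\sum_sp_s\,d\pi_1\ge z+\gamma\int|x-x^*|^2\,d\pi_1.$$

Thus $\beta(X)=z$ and $\pi_1$ is the Dirac measure at $x^*$. □

**Lemma 5** *If the subdivision is exhaustive and all solutions are nondegenerate, Algorithm 1 with $\epsilon=0$ stops after finitely many iterations.*

*Proof* The solution set is compact, and its points are isolated by (3.1). It is therefore finite, and we may use one radius $r$ for all solutions. Take $h$ from Lemma 3.

Suppose that the algorithm never stops. By Lemma 2, all listed boxes eventually have diameter at most $h$. After Step 2, one of them satisfies $\beta(X)=\beta_k\le z$ and $\beta(X)<\alpha_k$. Lemmas 3 and 4 give $\beta(X)=\alpha(X)\ge\alpha_k$, a contradiction. □

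It remains to establish nondegeneracy. We begin with smooth programs. Describe $X_0$ by affine constraints $g_{0,j}(x)\le0$, and put $f_0=0$.

**Definition 4** A feasible point $w^*$ of the extensive form satisfies the **strong second-order condition** if it has KKT multipliers $\mu\ge0$ for which the Hessian of $L=\sum_sf_s+\sum_{s,j}\mu_{s,j}g_{s,j}$ at $w^*$ is positive definite on

$$\{d:\nabla g_{s,j}(w^*)\cdot d=0\text{ whenever }\mu_{s,j}>0\}.$$

No constraint qualification or strict complementarity is included in this condition.

**Lemma 6** *Let $x^*$ solve a smooth program. Suppose that each problem (2.2) at $x^*$ has a unique minimizer $y_s^*$, and that $w^*=(x^*,y_1^*,\dots,y_S^*)$ satisfies the strong second-order condition. Then $x^*$ is nondegenerate.*

*Proof* For $s=0,\dots,S$, form the augmented Lagrangian

$$A_s=f_s+\sum_{j:\mu_{s,j}>0}\big(\mu_{s,j}g_{s,j}+Kg_{s,j}^2\big).$$

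At $w^*$, the sum of the $A_s$ has value $z$ and gradient zero. Its Hessian is $\nabla^2L+2K\sum\nabla g_{s,j}\nabla g_{s,j}^\top$, summed over the positive multipliers. By the Finsler–Debreu lemma [6], we can fix $K$ so large that this matrix is positive definite.

Let $T_s$ be the second-order Taylor polynomial of $A_s$ at $(x^*,y_s^*)$, minus $\eta|(x,y_s)-(x^*,y_s^*)|^2$. For sufficiently small $\eta,\gamma>0$,

$$\sum_{s=0}^ST_s\ge z+\gamma|w-w^*|^2\qquad\text{for all }w.\tag{3.2}$$

At points near $(x^*,y_s^*)$ that satisfy the constraints of block $s$, we have $T_s\le A_s\le f_s$. The second inequality holds because $g(\mu+Kg)\le0$ when $\mu>0$ and $g\le0$ is small.

The variable $y_s$ occurs only in $T_s$, so (3.2) shows that $T_s$ is strictly convex in $y_s$. Hence $p_s(x)=\min_{y_s}T_s(x,y_s)$, with $y_s$ unconstrained, is a polynomial of degree at most two. It satisfies $p_s(x^*)\le Q_s(x^*)$. Minimize (3.2) over the $y_s$ and use $T_0\le0$ on $X_0$ near $x^*$. This gives the second inequality in (3.1).

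Suppose that the first inequality fails for some $s$ in every neighborhood. Then there are $(x^i,y^i)\in W_s$ with $x^i\to x^*$ and $f_s(x^i,y^i)<p_s(x^i)$. Every limit point of $(y^i)$ is feasible at $x^*$ with cost at most $Q_s(x^*)$. Compactness and uniqueness give $y^i\to y_s^*$. For large $i$ we obtain $f_s(x^i,y^i)\ge T_s(x^i,y^i)\ge p_s(x^i)$, a contradiction. □

The next lemma adapts the Sard argument of Spingarn and Rockafellar [19]. Only the costs are perturbed.

**Lemma 7** *Subtract $b\cdot w$ from the objective of a smooth program. For almost every $b$, the extensive form has a unique solution. Moreover, this solution satisfies the strong second-order condition if it is a KKT point.*

*Proof* The optimal value is finite and concave in $b$, so it is differentiable on a Borel set $\Omega$ of full measure. For $b\in\Omega$ the solution $w(b)$ is unique, being the negative gradient. By compactness it is continuous on $\Omega$. Adding two optimality inequalities gives

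$$(b'-b)\cdot(w(b')-w(b))\ge0.\tag{3.3}$$

Index all constraints by $i$. For an index set $I$, let $M_I$ be the manifold of points where the $g_i$, $i\in I$, vanish and have independent gradients. Define

$$\Phi_I(w,\mu)=\nabla\sum_sf_s(w)+\sum_{i\in I}\mu_i\nabla g_i(w),\qquad(w,\mu)\in M_I\times\mathbb R^I.$$

This is a $C^1$ map between manifolds of equal dimension, so its critical values form a null set.

Let $E_I$ be the Borel set of $b\in\Omega$ such that $w(b)\in M_I$ and $b=\Phi_I(w(b),\mu)$ for some $\mu$ with positive entries. This $\mu=\mu(b)$ is unique and continuous on $E_I$. By Carathéodory's theorem for cones, $b$ belongs to some $E_I$ whenever $w(b)$ is a KKT point. After discarding a null set, we may assume that $b$ is a density point of $E_I$ and a regular value of $\Phi_I$.

Then $\Phi_I$ has a $C^1$ local inverse at $(w(b),\mu(b))$. By continuity, this inverse equals $(w(b'),\mu(b'))$ for $b'\in E_I$ near $b$. Let $d$ be tangent to $M_I$ at $w(b)$, and put $e=\nabla^2L\,d$. The derivative of $\Phi_I$ maps $(d,0)$ to $e$. By density there are $b_l\in E_I$ and $t_l\downarrow0$ with $(b_l-b)/t_l\to e$. Hence $(w(b_l)-w(b))/t_l\to d$, and (3.3) gives $d^\top\nabla^2L\,d\ge0$.

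Thus $\nabla^2L$ is positive semidefinite on the tangent space. If $d^\top\nabla^2L\,d=0$, then $\nabla^2L\,d$ is normal to $M_I$, say $\nabla^2L\,d=-\sum_{i\in I}\nu_i\nabla g_i$. The derivative of $\Phi_I$ annihilates $(d,\nu)$, so regularity forces $d=0$. □

We now drop smoothness and vary only the first-stage cost.

**Definition 5** A solution $x^*$ **has multipliers** if there are vectors $\lambda_s$ with $\sum_s\lambda_s=0$ and a number $\rho>0$ such that

$$Q_s(x)\ge Q_s(x^*)+\lambda_s\cdot(x-x^*)-\rho|x-x^*|^2\qquad(x\in X_0,\ s=1,\dots,S).\tag{3.4}$$

In other words, the $\lambda_s$ are proximal subgradients that serve as multipliers for non-anticipativity. It is enough to check (3.4) near $x^*$, since the $Q_s$ are bounded below on $X_0$ and $\rho$ can be increased.

Generic quadratic growth of a single semialgebraic function is known [8]. Condition (3.1) requires more: the growth must survive when each summand is replaced by a quadratic minorant. It resembles the conclusion of the theorem on sums for viscosity solutions [5], but that theorem provides only limits of second-order jets at nearby points. We construct minorants at the solution itself, using the multipliers of neighboring problems.

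**Lemma 8** *In a tame program, replace $Q_1(x)$ by $Q_1(x)-c\cdot x$. For generic $c$, if a solution has multipliers, then it is the only solution and it is nondegenerate.*

*Proof* Write $z(c)$ for the optimal value. The set $E$ of costs for which some solution has multipliers is definable. By (T2) there are definable maps $x(c)$, $\lambda_s(c)$ and $\rho(c)$ on $E$ such that $x(c)$ is a solution, $\sum_s\lambda_s(c)=c$, and

$$Q_s(x)\ge a_s(c)+\lambda_s(c)\cdot(x-x(c))-\rho(c)|x-x(c)|^2\qquad(x\in X_0).\tag{3.5}$$

Here $Q_s$ denotes the unperturbed function and $a_s(c)=Q_s(x(c))$. By (T3), all these maps are $C^2$ on an open set $E'\subset E$, and by (T4) the closure of $E\setminus E'$ is null.

Fix $c\in E'$ and put $x^*=x(c)$. Let $\rho>0$ bound $\rho(\cdot)$ near $c$. The concave function $z(\cdot)$ is $C^2$ on $E'$, and the negative of every solution is a supergradient. Hence the solution is unique, $\nabla z=-x(\cdot)$ on $E'$, and the Jacobian $H$ of $x(\cdot)$ at $c$ is symmetric positive semidefinite.

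Put $\eta=1/(2S\rho)$. For $x$ near $x^*$, define

$$e=(H+\eta I)^{-1}(x-x^*),\qquad c'=c+e,$$

$$\varphi_s(x)=a_s(c')+\lambda_s(c')\cdot(x-x(c'))-\rho|x-x(c')|^2.$$

The choice of $c'$ is a linearized form of Minty's parametrization of a monotone graph. Each $\varphi_s$ is $C^2$, and (3.5) gives $\varphi_s\le Q_s$ on $X_0$ near $x^*$. Since $\sum_sa_s(c')=z(c')+c'\cdot x(c')$ and $\sum_s\lambda_s(c')=c'$,

$$\sum_s\varphi_s(x)-c\cdot x=z(c')+e\cdot x-S\rho|x-x(c')|^2.$$

The terms on the right satisfy

$$\begin{aligned}
z(c')&=z(c)-e\cdot x^*-\tfrac12e^\top He+o(|e|^2),\\
e\cdot(x-x^*)&=e^\top He+\eta|e|^2,\\
x-x(c')&=\eta e+o(|e|).
\end{aligned}$$

Substituting and using $S\rho\eta^2=\eta/2$, we obtain

$$\sum_s\varphi_s(x)-c\cdot x=z(c)+\tfrac12e^\top He+\tfrac\eta2|e|^2+o(|e|^2).$$

As $|e|\ge|x-x^*|/(\|H\|+\eta)$, the $C^2$ functions $\varphi_1-c\cdot x,\varphi_2,\dots,\varphi_S$ satisfy (3.1) for the perturbed program. □

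Multipliers exist automatically when the scenarios are in general position. For $u=(u_2,\dots,u_S)$, consider

$$v(u,c)=\min_{x\in X_0}\Big\{Q_1(x)-c\cdot x+\sum_{s\ge2}Q_s(x+u_s)\Big\}.\tag{3.6}$$

We also consider programs in which the first stage enters through right-hand sides:

$$\min_{x\in X_0}\Big\{Q_1(x)-c\cdot x+\sum_{s\ge2}V_s(\xi_s-C_sx)\Big\}.\tag{3.7}$$

Here the $C_s$ are fixed matrices. In both families, the functions $Q_s$ and $V_s$ are assumed to be lower semicontinuous, never $-\infty$, and definable in one o-minimal structure.

**Lemma 9** *For generic $(u,c)$, program (3.6) is infeasible or has a unique solution, which is nondegenerate. The same holds for (3.7) with generic $(\xi,c)$.*

*Proof* By (T3), outside a definable null set, either $v(u,c)=+\infty$ or $v$ is finite and $C^2$ near $(u,c)$. Consider the second case. Let $x^*$ be a solution, let $x\in X_0$, and put $d=x-x^*$.

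For $s\ge2$, let $u'$ be obtained by adding $d$ to $u_s$ alone. Testing the problem for $u'$ at $x^*$ gives

$$Q_s(x+u_s)-Q_s(x^*+u_s)\ge v(u',c)-v(u,c).$$

Let $u''$ be obtained by subtracting $d$ from every $u_s$. Testing the problem for $u''$ at $x$ gives

$$Q_1(x)-Q_1(x^*)-c\cdot d\ge v(u'',c)-v(u,c).$$

Taylor expansion shows that $x^*$ has the multipliers $\lambda_s=\nabla_{u_s}v(u,c)$ for $s\ge2$ and $\lambda_1=-\sum_{s\ge2}\lambda_s$.

The set of $(u,c)$ for which the assertion fails is definable. Once the null set above is removed, its section at each $u$ is null by Lemma 8. It is therefore null by Fubini's theorem, and so is its closure by (T4).

The exceptional set for (3.7) is also definable. Suppose that it has an interior point $(\xi,c)$. A shift by $u$ replaces $\xi_s$ with $\xi_s-C_su_s$, so the corresponding family (3.6) would have a nonempty open exceptional set. This contradicts the first part, and (T4) completes the proof. □

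These lemmas combine into the main result.

**Theorem 1** *Let Assumption 1 hold, and run Algorithm 1 with an exhaustive subdivision and $\epsilon=0$.*

**(a) Convergence.** *If the algorithm does not stop, then $\beta_k\to z$. If the restriction of $Q$ to $X_0$ is also continuous at some solution, then $\alpha_k\to z$.*

**(b) Finite convergence.** *If all solutions are nondegenerate, the algorithm stops at a finite iteration $k$ with an exact solution and*

$$\alpha_k=\beta_k=z.$$

*This happens in each of the following cases, where $z$ is the value of the program being solved:*

1. *The program is smooth, and every solution has unique optimal recourse and satisfies the strong second-order condition.*
2. *The program is smooth with objective $\sum_sf_s-b\cdot w$, the vector $b$ lies outside a null set, and the solution is a KKT point.*
3. *The program is tame with objective $Q(x)-c\cdot x$, the vector $c$ is generic, and a solution has multipliers.*
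4. *The program is a feasible member of the tame family (3.6) or (3.7), with generic parameters.*

**(c) Converse.** *Suppose that the algorithm stops. If a solution $x^*$ lies on none of the branching cuts, and $Q$ is finite on a neighborhood of $x^*$ in $X_0$, then $x^*$ has multipliers.*

*Proof* (a) Lemmas 2 and 3 give $\liminf\beta_k\ge z$, and $\beta_k\le z$ always holds. Let $x^*$ be a solution at which $Q$ is continuous relative to $X_0$. If $\alpha_k>z$ for all $k$, some listed box always contains $x^*$. By Lemma 2 the candidates of these boxes tend to $x^*$, so $\alpha_k\to z$.

(b) Apply Lemma 5. The four cases follow from Lemmas 6; 6 and 7; 8; and 9, respectively.

(c) The leaf $X$ containing $x^*$ is a neighborhood of $x^*$ in $X_0$. It was deleted, so $\beta(X)=z$. Lemma 1 gives $\theta$ with

$$D_X(\theta)=z=\sum_s\big(Q_s(x^*)+\theta_s\cdot m(x^*)\big).$$

Hence $x^*$ minimizes every $Q_s+\theta_s\cdot m$ on $X$. This gives (3.4) near $x^*$ with $\lambda_s=-\nabla(\theta_s\cdot m)(x^*)$. □

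*Remark* The KKT hypothesis in case 2 holds for linear constraints and under any constraint qualification. The finiteness hypothesis in (c) follows from the Lipschitz assumption of [2]. Thus, for tame programs satisfying that assumption, with generic first-stage cost and cuts that avoid the solution, the algorithm stops *if and only if* multipliers exist.

## 4 Implementation details

In this section $X_0$ is scaled to a cube, and each box is bisected at the midpoint of a longest edge.

### 4.1 Size of the tree

**Proposition 1** *Let $x^*$ be the only solution, and let it satisfy (3.1) with $r\le\delta(X_0)$. Then there are $\gamma_0,\rho_0>0$ and vectors $\lambda_s$ summing to zero such that*

$$\sum_s\big(Q_s(x_s)-\lambda_s\cdot x_s\big)\ge z+\gamma_0|x_1-x^*|^2-\rho_0\max_s|x_s-x_1|^2\tag{4.1}$$

*for all $x_1,\dots,x_S\in X_0$. For any such constants, put $\kappa=1+\sqrt{\rho_0/\gamma_0}$. Algorithm 1 with $\epsilon=0$ stops after at most*

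$$2n\,(4\kappa\sqrt n)^n\,\big\lceil\log_2(\kappa\,\delta(X_0)/r)\big\rceil$$

*iterations.*

*Proof* Take $\lambda_s=\nabla p_s(x^*)$ for $s\ge2$ and $\lambda_1=-\sum_{s\ge2}\lambda_s$. Write $d=|x_1-x^*|$, $t=\max_s|x_s-x_1|$ and $M=\sum_s\|\nabla^2p_s\|$. If all $x_s$ lie in $B(x^*,r)$, then (3.1) bounds the left side of (4.1) from below by

$$z+\gamma d^2-M\Big(dt+\frac{t^2}2\Big)\ge z+\frac\gamma2d^2-\Big(\frac{M^2}{2\gamma}+\frac M2\Big)t^2.$$

Suppose that, for each positive integer $i$, some tuple violates (4.1) with $\gamma_0=1/i$ and $\rho_0=i$. The left side is bounded below, so $t\to0$. By lower semicontinuity, every common limit point of the $x_s$ is a solution. Thus all $x_s$ tend to $x^*$, contradicting the local estimate.

Now integrate (4.1) against the product of the optimal measures in (2.3). This gives

$$\beta(X)\ge z+\gamma_0\operatorname{dist}(x^*,X)^2-\rho_0\,\delta(X)^2.$$

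A box selected at an odd iteration has $\beta(X)\le z$, so it lies in $B(x^*,\kappa\delta(X))$. It also has $\kappa\delta(X)>r$, since otherwise Lemma 4 would have caused its deletion. The diameter halves every $n$ levels, so its depth is less than $n\lceil\log_2(\kappa\delta(X_0)/r)\rceil$.

Boxes of one depth have a common diameter $\delta$, disjoint interiors, and sides of length at least $\delta/(2\sqrt n)$. At most $(4\kappa\sqrt n)^n$ of them fit in a cube of side $2\kappa\delta$. The even iterations at most double the count. □

The number of scenarios and the second-stage dimensions enter this bound only through $\kappa$ and $r$. These constants depend on the instance, and we do not claim that they remain bounded as scenarios are added.

### 4.2 Inexact bounding

Fix $\epsilon\in(0,1/2)$, and put $\tau=\epsilon^3$ and $q=(S-1)N$. An evaluation of $D_X(\theta)$ returns scenario minimizers $x_s$ and the supergradient $\Delta=(m(x_s)-m(x_1))_{s\ge2}$. Let $G\ge1$ bound $\|\Delta\|_1$ over all tuples in $X_0$.

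At a box of depth $\ell$, set

$$R=2^\ell,\qquad\Theta=[-R,R]^q,\qquad a=\tau/(2RG).$$

Discard the box if $D_X(0)=+\infty$. Otherwise run $1+\lceil2q(q+1)\ln(\sqrt q/a)\rceil$ steps of the central-cut ellipsoid method, starting from $B(0,R\sqrt q)$.

At a center outside $\Theta$, cut along a violated bound. At a center $\theta\in\Theta$, evaluate $D_X(\theta)$ and $Q(x_1)$, and keep the half-space $\Delta\cdot(\theta'-\theta)\ge0$. End the run early if $\Delta=0$. In Algorithm 1, replace $\beta(X)$ by the largest value of $D_X$ found, and $\alpha(X)$ by the least value of $Q(x_1)$ found.

**Proposition 2** *Suppose that all solutions are nondegenerate. There are constants $k_0$ and $C$, depending on the instance but not on $\epsilon$, such that the first $k_0$ iterations use at most $C\log(1/\epsilon)$ scenario solves. By iteration $k_0$, either the scheme has stopped, or $\beta_{k_0}\ge z-\epsilon^3$ and it has found, for each solution $x^*$, points $x_s$ with*

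$$\max_s|x_s-x^*|\le C\epsilon^{3/2},\qquad\sum_sQ_s(x_s)\le z+C\epsilon^{3/2}.$$

*If $Q$ is Lipschitz on a neighborhood in $X_0$ of some solution, the scheme stops by iteration $k_0$ for all sufficiently small $\epsilon$.*

*Proof* We first use the standard volume argument for the ellipsoid method [9]. For each $\theta^*\in\Theta$, some evaluated center satisfies

$$\Delta\cdot(\theta^*-\theta)\le\tau.\tag{4.2}$$

Otherwise no cut would remove a point of $\theta^*+a(\Theta-\theta^*)$, a set of volume $(2Ra)^q$. But the initial volume is at most $(2R\sqrt q)^q$, and each step multiplies it by at most $e^{-1/(2q+2)}$. The prescribed number of steps makes this impossible.

Let $x^*$ be a solution. For $s\ge2$, let $\theta_s^*$ be the vector of nonconstant coefficients of $\frac\gamma S|x-x^*|^2-p_s(x)$. For $x_s\in X_0\cap B(x^*,r)$, (3.1) gives

$$\sum_sQ_s(x_s)+\theta^*\cdot\Delta\ge z+\frac\gamma S\sum_s|x_s-x^*|^2.$$

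For the minimizers at an evaluated center, the left side equals $D_X(\theta)+\Delta\cdot(\theta^*-\theta)$. Hence, if $X\subset B(x^*,r)$ and $\theta^*\in\Theta$, the center in (4.2) satisfies

$$D_X(\theta)\ge z-\tau+\frac\gamma S\sum_s|x_s-x^*|^2.\tag{4.3}$$

There are finitely many solutions, so we take common $\gamma,r$ and the corresponding $h$ from Lemma 3. Choose $\ell_0$ such that boxes of depth at least $\ell_0$ have diameter at most $h$ and their cubes $\Theta$ contain every $\theta^*$. After $k_0=2^{\ell_0+1}$ iterations, the even steps have removed all boxes of smaller depth.

Each listed box then satisfies either $D_X(0)=\beta^0(X)>z$ or (4.3). Thus $\beta_{k_0}\ge z-\tau$. All depths so far are at most $k_0$, so $R\le2^{k_0}$ and the bound on scenario solves follows.

If the scheme has not stopped, then $\alpha_{k_0}>\beta_{k_0}+\epsilon>z$. Each solution $x^*$ therefore lies in a listed box, which we may assume is inside $B(x^*,r)$ by taking $h\le r$. On that box $D_X\le z$, and (4.3) gives $|x_s-x^*|\le\sqrt{S\tau/\gamma}$. Consequently,

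$$\sum_sQ_s(x_s)=D_X(\theta)-\theta\cdot\Delta\le z+O(\sqrt\tau).$$

Under the Lipschitz hypothesis we also have $\alpha_{k_0}\le Q(x_1)\le z+O(\epsilon^{3/2})$ for small $\epsilon$. The stopping test is then met once $\epsilon$ is small enough. □

## 5 Examples

### 5.1 Comparison with earlier bounds

Let $X_0=[-1,1]^n$, let $\mathbf 1$ be the all-ones vector, and let $\|c\|_\infty\le1/2$. Take

$$Q_1(x)=2|x|^2+(\mathbf 1-c)\cdot x,\qquad Q_2(x)=-|x|^2-\mathbf 1\cdot x.$$

Then $Q(x)=z+|x-x^*|^2$ with $x^*=c/2$. Lemma 4 with $p_s=Q_s$ shows that Algorithm 1 stops at the root.

A BB scheme without domain reduction that stops at tolerance $\epsilon\in(0,1/100]$ covers $X_0$ by leaves with lower bounds at least $z-\epsilon$. We count these leaves for the earlier bounds, allowing any branching points.

*The bound $\beta^0$ of [2].* On the cube of half-side $\sqrt\epsilon$ about $x^*$, all partial derivatives of $Q_2$ are at most $-1/4$. If a leaf meets this cube in the box $[a,b]$, then

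$$z-\epsilon\le Q_1(a)+Q_2(b)\le z+n\epsilon-\tfrac14\sum_i(b_i-a_i).$$

The intersection therefore has volume at most $(8\epsilon)^n$. At least $(16\epsilon)^{-n/2}$ leaves are needed.

*The Lagrangian bound $\beta^1$.* Suppose that a leaf meets the segment $x^*+te_1$, $0\le t\le1/2$, in the parameter interval $[a,b]$, with $a\le b/10$. Let $\pi_1$ be concentrated at $t=b/4$, and let $\pi_2$ have the same mean and be supported on $\{a,b\}$. Then

$$\beta^1(X)\le z+\frac{b^2}{16}-\Big(\frac b4-a\Big)\frac{3b}4\le z-\frac{b^2}{20}.$$

Every leaf meeting the segment thus has $b\le\sqrt{20\epsilon}$ or $b<10a$. At least $\frac12\log_{10}(1/(80\epsilon))$ leaves are needed, and no finite tree closes the gap. By Jensen's inequality, the same holds for every bound built from convex underestimators of the individual $Q_s$, including Lagrangian and Benders cuts.

### 5.2 Failure of the Lipschitz assumption

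On $[0,1]^2$, with coordinates $(a,b)$, take two scenarios with zero cost and constraints $b=a^3$ and $a+b=1$. There is one feasible point, and it is irrational. The Lipschitz assumption of [2] fails, and bisection with midpoint candidates never gives a finite upper bound.

Assign multiplier one to each of the four inequalities representing the equalities. The two constraint gradients are independent, so the subspace in Definition 4 is $\{0\}$. By case 1 of Theorem 1(b), Algorithm 1 finds the point in finitely many iterations.

### 5.3 Degenerate instances

Let $X_0=[-1,2]$, so that midpoint bisection never cuts at zero.

For $Q_1=2|x|-cx$ and $Q_2=-|x|$ with $|c|<1$, the solution $x^*=0$ has no multipliers. By Theorem 1(c), the algorithm with $\epsilon=0$ does not stop. The multiplier hypothesis in case 3 therefore cannot be dropped.

For $Q_1=\max(x,0)^2+x^2/4$ and $Q_2=-\max(x,0)^2$, the solution $x^*=0$ has multipliers and $Q$ grows quadratically. For small $a>0$, let $\pi_2$ put mass $1/5$ at $4a$ and mass $4/5$ at $-a$. Let $\pi_1$ be its reflection. The first two moments agree and the cost is $-7a^2/5<0=z$, so the box containing zero is never deleted. The exceptional set of costs in case 3 therefore cannot be dropped either.

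## 6 Conclusions and future work

Matching two moments of the first-stage decision preserves scenario decomposition and first-stage branching. It replaces the limiting convergence of [2] by finite exact convergence whenever the solutions are nondegenerate. This condition is generic among the feasible members of the tame families (3.6) and (3.7), even with discontinuous recourse.

The analysis counts nodes and exact global scenario solves, and we have not tested the method numerically. Natural next steps are a bundle implementation of the bounding problem and estimates of $\kappa$ and $r$ for randomly sampled scenarios.
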